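# Screening and nonconcave penalized estimation of sparse vector autoregressions in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector autoregression (VAR) of $p$ series has order $p^2$ coefficients. Standard penalized estimators, and the screening rules used to accelerate them, examine every one. We show that this is unnecessary. Consider a stationary Gaussian VAR with bounded lag order, bounded marginal spectra and uniformly nondegenerate innovations. Suppose each equation has boundedly many nonzero coefficients, all bounded away from zero. Then a randomized algorithm returns the oracle least squares estimator exactly, with high probability, from $O(\log p)$ observations in $O(p^{1.59})$ arithmetic operations. The output is the global best subset estimator and a strict local minimizer of the SCAD and MCP criteria. No marginal correlation condition is needed, and all series may be strongly correlated. With $k$ nonzero coefficients per equation and $N\gtrsim k\log p$ observations, the cost is $p^{2-c}N^{O(1)}$ whenever the signals exceed $\sqrt{(k+\log p)/N}$ by a power of $N$. Under the orthogonal vectors conjecture, a factor $\exp\{(\log N)^{1/3}\}$ is not enough for any algorithm that works under the same deterministic conditions on the data.

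**MSC 2020 subject classifications:** Primary 62M10, 62J07; secondary 68Q25, 68W20.

**Keywords and phrases:** High dimensional time series, nonconcave penalization, oracle property, variable screening, fine-grained complexity.

## 1. Introduction

A sparse regression vector is commonly estimated by minimizing
$$\frac1{2N}\|y-\mathcal Xb\|^2+\sum_jp_\lambda(|b_j|),\tag{1.1}$$
where $p_\lambda$ is the Lasso [20], SCAD [13] or MCP [25] penalty. In a vector autoregression (VAR) with $p$ series and $d$ lags, there is one such problem for each series. Basu and Michailidis [5] developed the theory for the Lasso. Zhu [28] studied the oracle property under nonconcave penalties, allowing the number $q=dp^2$ of coefficients to grow exponentially with the sample size. Recent work treats other penalties [11] and cointegrated regressors [8].

In this regime the main obstacle is computational. The data consist of about $Np$ numbers, and a sparse answer is no larger, but a single gradient has $q$ entries. Zhu therefore precedes estimation with sure independence screening [14], and concludes by asking for efficient screening algorithms suited to dependent data. Marginal screening itself does not meet this need. It computes all $q$ correlations, and it can lose strong edges (Example 1). Forward regression [22], forward-backward selection [27] and local linear approximation [15] repair the second defect, but still evaluate full gradients.

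We give an algorithm that has neither defect. Our results are as follows.

**(a)** For arbitrary normalized data, approximately optimal stepwise fits for all $p$ equations can be found at a cost subquadratic in $p$ (Theorem 1).

**(b)** For a Gaussian VAR under a minimum signal condition, these fits equal the oracle estimator (Theorem 2). With bounded sparsity, lag order and dependence measures, and signals bounded below, $O(\log p)$ observations and $O(p^{2\omega/3+\epsilon})$ operations suffice. Here $\omega<2.372$ is the exponent of matrix multiplication [4]. The largest eigenvalue of the innovation covariance plays no role.

**(c)** For weak signals, our bound saves a fixed power of $p$ when they exceed the noise level by a power of $N$. Under the orthogonal vectors conjecture, such a saving is impossible near the noise level for algorithms that rely only on our deterministic conditions (Theorem 3).

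The closest earlier work concerns the *light bulb problem* of finding one correlated pair among many independent vectors. Valiant [21] solved it in subquadratic time, and Karppa, Kaski and Kohonen [16] and Alman [3] reached the exponent $2\omega/3$. The algorithm of [16] lists all large correlations, at a cost that grows with the number of pairs above a background level. That does not solve the present problem. Edges need not be correlated pairs, and all $p^2$ pairs may be strongly correlated (Example 2).

We use the amplification and aggregation ideas of [16, 21] to solve a search problem formulated by Ahle et al. [2], with no restriction on the number of large correlations. We then show that this weak search suffices for exact selection. Nearest neighbor search was used inside greedy regression in [12] and for interaction screening in [19]. Bresler [6] noted the link between light bulbs and graph learning, and Peixoto [17] proposed a subquadratic heuristic for network reconstruction. We know of no earlier subquadratic guarantee for selection in a general sparse VAR.

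Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. Screening and penalization in vector autoregression

### 2.1. Model and notations

We observe $X_{1-d},\dots,X_N$ from the stationary causal model
$$X_t=A_1X_{t-1}+\dots+A_dX_{t-d}+\mathcal E_t,\tag{2.1}$$
where $p\ge2$ and the $\mathcal E_t$ are independent $N(0,\Sigma_e)$ vectors in $\mathbb R^p$. Put $\widetilde X_t=(X_t^\top,\dots,X_{t-d+1}^\top)^\top$. Let $\mathcal X$ have rows $\widetilde X_0^\top,\dots,\widetilde X_{N-1}^\top$ and columns $x_j$. Equation $i$ of the model reads
$$y_i=\mathcal X\beta_i+e_i,\qquad y_i=(X_{i1},\dots,X_{iN})^\top .$$
Let $\mathcal S_i$ be the support of $\beta_i$, and assume $k=\max_i|\mathcal S_i|\ge1$. Let $\beta_{\min}$ be the smallest modulus of a nonzero coefficient. The *oracle estimator* $\widehat\beta_i^o$ is the least squares fit of $y_i$ on the columns in $\mathcal S_i$.

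**Notation.** We write $\langle u,v\rangle_N=u^\top v/N$, with norm $\|\cdot\|_N$. The vector $g_i(b)$ has entries $g_{ij}(b)=\langle x_j,y_i-\mathcal Xb\rangle_N$. Constants $c,C$ are absolute unless stated otherwise. Arithmetic operations and comparisons on real numbers, elementary functions, and uniform or normal random draws have unit cost. The symbol $\widetilde O$ hides a factor $(dN\lambda^{-1}\log p)^C$, where $\lambda$ is the tuning parameter below.

### 2.2. Measure of stability

Let $f_X$ be the spectral density matrix and $\mathcal F_t=\sigma(X_s:s\le t)$. We assume the following.

**(C1)** For every $j$, $\operatorname{var}(X_{jt})\le1/2$ and $2\pi\sup_\xi f_{X,jj}(\xi)\le\mathcal M_1$.

**(C2)** $\operatorname{cov}(\widetilde X_t\mid\mathcal F_{t-d})\succeq\phi_0I$ for some $\phi_0>0$.

The variance bound only fixes the scale. For $d=1$ one may take $\phi_0=\lambda_{\min}(\Sigma_e)$.

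These conditions ask less than bounds on the extreme eigenvalues $\mathcal M(f_X)$ and $\mathfrak m(f_X)$ of $f_X$, which are used in [5, 28]. One may always take $\mathcal M_1=2\pi\mathcal M(f_X)$. One may also take $\phi_0=2\pi\mathfrak m(f_X)$, because passing to a Schur complement does not decrease the smallest eigenvalue.

### 2.3. The algorithm

Fix two thresholds with $0<2\lambda\le\rho\le1$, and put
$$\theta=\frac{\log(2/\rho)}{\log(2/\lambda)}\in(0,1).\tag{2.2}$$

**The search problem.** The input is $u_1,\dots,u_p,x_1,\dots,x_p\in\mathbb R^N$, all with $\|\cdot\|_N\le1$. For each $i$, return either an index $j$ with $|\langle u_i,x_j\rangle_N|>\lambda$, or "none". The answer "none" is allowed only if $|\langle u_i,x_j\rangle_N|<\rho$ for all $j$.

The returned index need not be close to the best one. We use the search inside a variant of forward-backward selection [27]. Each equation keeps a set $F_i$, initially empty, and its least squares fit $b_i$ on $F_i$. The following steps are repeated until every equation is finished.

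1. *Screening.* For each lag, solve the search problem for the residuals of the unfinished equations and the $p$ columns of that lag.
2. *Forward step.* An equation that receives "none" at every lag is finished. Otherwise, add one returned column to $F_i$ and refit.
3. *Backward steps.* While some $j\in F_i$ has $|b_{ij}|\le\lambda/2$, delete it and refit.

Denote the final fits by $\widehat\beta_1,\dots,\widehat\beta_p$. They are stored as sparse vectors.

## 3. Theoretical properties

### 3.1. Running time

For $\epsilon>0$ and a constant $C_\epsilon$ depending only on $\epsilon$, put
$$T(p,\theta)=\min\Big\{p^{\,2-(1-\theta)/7},\ C_\epsilon\,p^{\,2\omega/3+4\sqrt\theta/3+\epsilon}\Big\}.$$

**Proposition 1.** *The search problem can be solved on every input in $\widetilde O(T(p,\theta))$ operations, with failure probability at most $(\lambda/q)^{10}$. Every returned index is valid, even on the failure event.*

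Call $b$ *$(\lambda,\rho)$-optimal* for equation $i$ if
$$\|b\|_0\le2\lambda^{-2},\qquad\|g_i(b)\|_\infty\le\rho,\qquad g_{ij}(b)=0\ \text{ and }\ |b_j|>\lambda/2\ \text{ whenever }b_j\ne0.$$

**Theorem 1** (Subquadratic Screening). *Let the data be arbitrary, with $\|x_j\|_N,\|y_i\|_N\le1$ for all $i,j$. The algorithm takes $\widetilde O(T(p,\theta))$ operations. With probability at least $1-1/q$, every $\widehat\beta_i$ is $(\lambda,\rho)$-optimal.*

Appendices A.2 and B.1 contain the proofs. Neither uses the lag structure, so the results also apply to ordinary regression with many responses.

### 3.2. Local optimality

We next give deterministic conditions under which $(\lambda,\rho)$-optimality determines the fit. They involve the data, sets $\mathcal S_i$ of size at most $k$, and a number $\phi\in(0,1]$.

**(D1)** $\|x_j\|_N\le1$ and $\|y_i\|_N\le1$ for all $i,j$.

**(D2)** $\|\mathcal Xv\|_N^2\ge\phi\|v\|^2$ whenever $\|v\|_0\le k+2\lambda^{-2}$.

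**(D3)** $\|g_i(\widehat\beta_i^o)\|_\infty\le\phi\lambda/4$ for all $i$.

**(D4)** $|\widehat\beta_{ij}^o|\ge2\rho/\phi$ for all $i$ and all $j\in\mathcal S_i$.

Conditions of this form are customary in proofs of the strong oracle property [15, 26].

**Proposition 2.** *Assume (D1)–(D3), and let $b$ be $(\lambda,\rho)$-optimal for equation $i$. If $w$ indices $j\in\mathcal S_i$ violate the inequality in (D4), then*
$$\|b-\widehat\beta_i^o\|\le2\rho\sqrt w/\phi.\tag{3.1}$$
*If (D4) also holds, then $\widehat\beta_i^o$ is*

*(a) the only $(\lambda,\rho)$-optimal vector;*

*(b) the unique global minimizer of $\|y_i-\mathcal Xb\|_N^2+\lambda^2\|b\|_0/2$;*

*(c) a strict local minimizer of (1.1) on $\mathbb R^{dp}$, for the SCAD or MCP penalty with shape parameter $a<4$.*

Part (c) covers the values $a=3.7$ and $a=1.5$ used in [28]. The proof is in Appendix A.3.

### 3.3. Deviation bounds

From now on, when the data follow (2.1), we set
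$$\phi=\frac{\phi_0}{160\,d},\qquad\lambda_N=\frac{C_1}{\phi}\sqrt{\frac{k\log(1/\phi)+\log q}{N}},$$
where $C_1$ is a sufficiently large absolute constant.

**Proposition 3.** *Assume (C1), (C2), $\lambda\ge\lambda_N$ and*
$$N\ge C_1(dk+\mathcal M_1)\log(q/\phi).\tag{3.2}$$
*With probability at least $1-1/q$, conditions (D1)–(D3) hold and $\max_i\|\widehat\beta_i^o-\beta_i\|\le\lambda$.*

The proof is in Appendix A.4. Temporal dependence, as measured by $\mathcal M_1$, enters only through the sample size requirement (3.2).

### 3.4. Oracle property

**Theorem 2** (Oracle Property in Subquadratic Time). *Assume (C1), (C2) and (3.2). Let $\lambda\ge\lambda_N$ and $2\lambda\le\rho\le1$. With probability at least $1-2/q$, the algorithm stops after $T(p,\theta)N^{O(1)}$ operations and the following hold.*

*(a) (Estimation.) For every $i$,*
$$\|\widehat\beta_i-\beta_i\|\le\lambda+2\rho\sqrt{w_i}/\phi,$$
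*where $w_i$ is the number of nonzero entries of $\beta_i$ with modulus below $3\rho/\phi$.*

*(b) (Exact recovery.) If $\beta_{\min}\ge3\rho/\phi$, then $\widehat\beta_i=\widehat\beta_i^o$ and $\operatorname{supp}(\widehat\beta_i)=\mathcal S_i$ for every $i$. All conclusions of Proposition 2 apply.*

Under (b), the output inherits any limit law of the oracle estimator as $q\to\infty$. Only $\lambda$ is a statistical tuning parameter. The threshold $\rho$ trades running time against the size of the signals that are certain to be found.

**Corollary 1.** *Assume (C1) and (C2), with $d$, $\phi_0^{-1}$ and $\mathcal M_1$ at most $K$. Let $C$ be large enough in terms of $K$. For suitable $\lambda$ and $\rho$, the oracle estimator can be computed with probability at least $1-2/q$ at the following costs.*

*(a) Suppose $k\le K$, $\beta_{\min}\ge1/K$ and $N\ge C(K,\epsilon)\log p$. Then the cost is $O(p^{2\omega/3+\epsilon}+Np)$. In particular, it is $O(p^{1.59}+Np)$.*

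*(b) Suppose $N\ge Ck\log p$ and $\beta_{\min}\ge CN^\delta\sqrt{(k+\log p)/N}$ for some $\delta\in(0,1/2)$. Then the cost is $p^{2-\delta/7}N^{O(1)}$.*

*(c) Suppose $N\ge Ck\log p$ and $\beta_{\min}\ge C\sqrt{(k+\log p)/N}$. Then the cost is $p^{2-1/(11\log N)}N^{O(1)}$.*

The proofs are in Appendix B.2. Parts (b) and (c) are useful when $p$ is much larger than $N$. If $\log p$ grows like a power of $N$, the factor $N^{O(1)}$ is polylogarithmic in $p$. Part (b) then saves a fixed power of $p$, and part (c) saves a factor $p^{c/\log\log p}$.

### 3.5. Limits of subquadratic selection

The saving in Corollary 1(b) vanishes as $\delta\to0$. We show that this is unavoidable for algorithms that rely only on (D1)–(D4).

The *orthogonal vectors conjecture* concerns two families of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$. It states that for every $\epsilon>0$ there is a $c$ such that no bounded-error randomized algorithm decides, in $O(n^{2-\epsilon})$ operations, whether some vector of the first family is orthogonal to some vector of the second. In the usual word model, it follows from the randomized strong exponential time hypothesis [23]. We assume it for the model of computation in which the algorithms are run.

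**Theorem 3** (A Quadratic Barrier near the Noise Level). *Assume the orthogonal vectors conjecture. Let $C_2$ be a sufficiently large absolute constant, and set*
$$d=k=1,\qquad\phi=\tfrac14,\qquad\lambda=C_2\sqrt{\log p/N},\qquad\rho=\lambda\exp\{(\log N)^{1/3}\}.$$
*For any $\epsilon,B>0$, no randomized algorithm using $O(p^{2-\epsilon}N^B)$ operations returns $\mathcal S_1,\dots,\mathcal S_p$ with probability at least $2/3$ on all data $X_0,\dots,X_N\in\mathbb R^p$ that satisfy (D1)–(D4).*

The proof is in Appendix B.3. On the same class of data with $\rho=\lambda N^\delta$, Theorem 1 and Proposition 2 give a fixed saving in the exponent of $p$. Theorem 3 is a worst-case statement, and its hard instances are not Gaussian VAR paths. For the Gaussian model we have the following weaker statement.

**Remark 1.** Let $p=2n$. Let $A_1$ have a single nonzero entry $\varrho\le1/2$, in position $(n+i,j)$ with $i,j\le n$. Choose a diagonal $\Sigma_e$ so that all variances are $1/2$. After a time shift, the data are $2n$ white noise vectors, independent except for one pair with correlation $\varrho$. This is the Gaussian light bulb problem. Improving the exponent in Corollary 1(a) would therefore improve on $2\omega/3$, the best exponent known to us for that problem with small fixed $\varrho$.

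Each of these $n^2$ laws has Kullback–Leibler divergence $-\frac N2\log(1-\varrho^2)$ from pure noise. By Fano's inequality, recovery requires $N\varrho^2\ge c\log p$. So the sample size in Corollary 1(a) has the optimal order. So does the signal in Corollary 1(c) when $k=O(\log p)$.

## 4. Examples

**Example 1** (An edge invisible to marginal screening). Let $\Sigma_e=I/10$ and
$$X_{1t}=\varepsilon_{1t},\qquad X_{2t}=X_{1,t-1}+\varepsilon_{2t},\qquad X_{3t}=2X_{1,t-1}+\varepsilon_{3t},$$
$$X_{4t}=X_{2,t-1}-X_{3,t-1}+\varepsilon_{4t}.$$
Then $X_{4t}=-\varepsilon_{1,t-2}+\varepsilon_{2,t-1}-\varepsilon_{3,t-1}+\varepsilon_{4t}$. Its covariance with $X_{2s}$ is zero for every $s$. The two series are independent processes, although one enters the equation of the other with coefficient one. Corollary 1(a) applies to any number of independent copies of this system.

**Example 2** (All pairs correlated). Let $A_1=I/2$ and $\Sigma_e=\frac3{16}(I+\mathbf 1\mathbf 1^\top)$, an equicorrelated covariance like the block designs of [28]. Every lag-one correlation is at least $1/4$, and $\mathcal M(f_X)$ has order $p$. Merely listing the large correlations takes $p^2$ steps. Conditions (C1) and (C2) hold with $\mathcal M_1=3/2$ and $\phi_0=3/16$, so Corollary 1(a) again applies.

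## 5. Conclusion

Under the conditions of Corollary 1(a), exact selection in a sparse VAR can be done with the same exponent as the best method known to us for finding one correlated pair. Neither cancellation of marginal correlations nor strong cross-sectional dependence changes this exponent.

The result has three limitations. First, it is asymptotic: it uses fast matrix multiplication and carries a polynomial factor in $N$, so we make no claim of practical speed at moderate $p$. Second, the barrier in Theorem 3 is conditional, and we have not proved it within the Gaussian model. Third, we do not know the best exponent for intermediate values of $\theta$.

## Appendix A: Proof of the search and deviation bounds

### A.1. Useful lemmas

In A.1 and A.2, write $z_{ij}=\langle u_i,x_j\rangle_N$ and $L=\log(q/\lambda)$. We call $i$ a row and $j$ a column. An event is *likely* if it fails with probability at most $(\lambda/q)^{20}$.

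Lemma 1 combines the sign embedding of [7] with the amplification of [21]. Lemma 2 is the signed aggregation of [21], in the form used in [16].

**Lemma 1.** *Let $\lambda\le a\le b/2\le1/2$ and $1\le G\le8p$, and put $\eta=\log(2/b)/\log(2/a)$. In $\widetilde O(ph)$ operations one can compute $\kappa>0$ and vectors $\bar u_i,\bar x_j\in\{\pm1\}^h$, where*
$$h=\widetilde O\big((16G)^{1/(1-\eta)}\big),$$
*with the following property. Writing $K_{ij}=\bar u_i^\top\bar x_j/h$, it is likely that for all $i,j$,*
$$|z_{ij}|\ge b\ \Rightarrow\ K_{ij}^2\ge\kappa,\qquad|z_{ij}|\le a\ \Rightarrow\ K_{ij}^2\le\kappa/G.\tag{A.1}$$

*Proof.* Rescale by $N^{-1/2}$ and append two coordinates, one used by the $u_i$ and one by the $x_j$. This gives unit vectors with the same cross inner products $z_{ij}$.

For a standard normal vector $\zeta$,
$$E\{\operatorname{sgn}(\zeta^\top u_i)\operatorname{sgn}(\zeta^\top x_j)\}=f(z_{ij}),\qquad f(z)=\tfrac2\pi\arcsin z.$$
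By convexity, $f(a)/f(b)\le a/b$. Also $f(b)\ge b/2$.

Let $\ell$ be the least integer with $(b/a)^\ell\ge4\sqrt G$, so that $\ell=O(\log p)$. Put $\nu=f(b)^\ell$. Form each coordinate of the sign vectors as a product of $\ell$ such signs. Use fresh vectors $\zeta$ for each factor and coordinate, shared among all $i$ and $j$.

Take $h=\lceil CG\nu^{-2}L\rceil$. By Hoeffding's inequality, it is likely that
$$|K_{ij}-f(z_{ij})^\ell|\le\nu/(4\sqrt G)\quad\text{for all }i,j.$$
Then $|K_{ij}|\ge3\nu/4$ if $|z_{ij}|\ge b$, and $|K_{ij}|\le\nu/(2\sqrt G)$ if $|z_{ij}|\le a$. This gives (A.1) with $\kappa=\nu^2/4$.

Finally, $2/b=(b/a)^{\eta/(1-\eta)}$ and $(b/a)^{\ell-1}<4\sqrt G$. Hence
$$\nu^{-2}\le(2/b)^{2\ell}\le4b^{-2}(16G)^{\eta/(1-\eta)},$$
which gives the bound on $h$. ∎

For a set $I$ of rows, a set $J$ of columns and independent random signs $\sigma_i,\sigma_j'$, define the $h\times h$ matrices
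$$U_I=\sum_{i\in I}\sigma_i\bar u_i\bar u_i^\top,\qquad V_J=\sum_{j\in J}\sigma_j'\bar x_j\bar x_j^\top.$$
Then
$$Z_{IJ}=h^{-2}\operatorname{tr}(U_IV_J)=\sum_{i\in I,\,j\in J}\sigma_i\sigma_j'K_{ij}^2.$$
The *$(a,b)$-test* repeats this computation $\lceil CL\rceil$ times with fresh signs. It *flags* $I\times J$ if $|Z_{IJ}|\ge\kappa$ in at least one eighth of the repetitions.

**Lemma 2.** *Assume (A.1) and $16|I||J|\le G^2$. If $I\times J$ contains an entry with $|z_{ij}|\ge b$, it is likely to be flagged. If all its entries satisfy $|z_{ij}|\le a$, it is likely not to be flagged.*

*Proof.* In the first case, condition on all signs except $\sigma_i$ and $\sigma_j'$. The average of $\sigma_i\sigma_j'Z_{IJ}$ over their four values is $K_{ij}^2\ge\kappa$. Thus $P(|Z_{IJ}|\ge\kappa)\ge1/4$.

In the second case, $EZ_{IJ}^2=\sum K_{ij}^4\le\kappa^2/16$. Thus $P(|Z_{IJ}|\ge\kappa)\le1/16$.

Hoeffding's inequality over the repetitions finishes the proof. ∎

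We use two results on matrix multiplication. Two $m\times m$ matrices can be multiplied in $O_\epsilon(m^{\omega+\epsilon})$ operations. An $m\times r$ matrix and an $r\times m$ matrix with $r\le m^{0.17}$ can be multiplied in $m^2(\log m)^{O(1)}$ operations [10, 24]. Larger products are split into blocks of these shapes.

### A.2. Proof of Proposition 1

**Step 1: An elimination scheme.** The sampling argument here is in the spirit of Clarkson [9].

Partition the rows, and also the columns, into blocks of size at most $g$. Fix $\mu\in[\lambda,\rho/2]$. A row is *open* until an index has been returned for it. Each row block $I$ keeps a list $\mathcal L_I$, initially containing all column blocks. Perform $\lceil\log_2p\rceil+2$ rounds, each with two parts.

(i) Apply the $(\mu,\rho)$-test, with $G=4g$, to the open rows of every $I$ and every column block $J$. Delete unflagged blocks from $\mathcal L_I$.

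(ii) From each nonempty $\mathcal L_I$, draw $\lceil CgL\rceil$ blocks uniformly with replacement and *resolve* them. This means that every open row of $I$ having an entry $|z_{ij}|>\mu$ in a drawn block receives an index $j'$ with $|z_{ij'}|>\lambda$.

At the end, the open rows answer "none". An index is returned only after its inner product has been computed directly, so it is always valid.

Consider an open row $i\in I$ that has an entry above $\mu$ in more than a fraction $1/(2g)$ of the blocks in $\mathcal L_I$. It is likely that one of these blocks is drawn, and then the row is closed. Since $|I|\le g$, after (ii) at most half of the blocks in $\mathcal L_I$ contain an entry above $\mu$ in an open row. By Lemma 2, the next test deletes all the others. Each list therefore halves in every round after the first, and all lists are empty at the end.

On the other hand, if an open row has an entry $|z_{ij}|\ge\rho$ in $J$, then Lemma 2 keeps $J$ on its list. So no such row is open at the end.

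The argument, including Step 3 below, uses $O(p^3)$ likely events. The failure probability is at most $(\lambda/q)^{10}$.

It remains to choose $g$ and $\mu$, and to implement the rounds. In each repetition of (i), all the $Z_{IJ}$ come from one matrix product with inner dimension $h^2$.

**Step 2: The first bound.** Take $\mu=\lambda$ and $g=\lfloor p^{(1-\theta)/14}/64\rfloor$. If $g=0$, direct evaluation of all $z_{ij}$ already meets the bound. Otherwise Lemma 1 gives $h=\widetilde O(p^{1/14})$.

Forming all $U_I$ and $V_J$ directly costs $\widetilde O(ph^2)=\widetilde O(p^{8/7})$. The number $m$ of blocks satisfies
$$p^{13/14}\le m\le Cp^{1-(1-\theta)/14}.$$
Since $p^{1/7}\le m^{2/13}\le m^{0.17}$, the product costs $\widetilde O(m^2)$.

Resolve the drawn blocks by direct evaluation, at total cost $\widetilde O(pg^2)=\widetilde O(p^{8/7})$. The overall cost is $\widetilde O(p^{2-(1-\theta)/7})$.

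**Step 3: The second bound.** We may assume $\theta\le1/4$, since otherwise the claimed exponent exceeds two. Put $\eta=\sqrt\theta$, $\omega'=\omega+\epsilon$ and $g=\lceil p^{1/3}\rceil$. Define $\mu$ by
$$\log(2/\mu)=\eta\log(2/\lambda).$$
Then $2\lambda\le\mu\le\rho/2$. Both pairs $(\lambda,\mu)$ and $(\mu,\rho)$ have parameter $\eta$ in Lemma 1, and $1/(1-\eta)\le1+2\eta$.

In (i) we have $h=\widetilde O(g^{1+2\eta})$, and the costs are as follows.

- The sign vectors cost $\widetilde O(g^{4+2\eta})$.
- Each of the $O(g^2)$ matrices $U_I,V_J$ is a product of shape $h\times g\times h$. Together they cost $\widetilde O(g^{2+\omega'+4\eta})$.
- The final product has shape $g^2\times h^2\times g^2$ and costs $\widetilde O(g^{2\omega'+4\eta})$.

For (ii), apply the $(\lambda,\mu)$-test to each *single* open row and each block drawn for its row block. Here $G=4\sqrt g$, so the new dimension $h_1$ satisfies $h_1^2=\widetilde O(g^{1+2\eta})$.

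- Forming all $U_{\{i\}}$ and $V_J$ directly costs $\widetilde O(g^{4+2\eta})$.
- Each row block needs a product of shape $g\times h_1^2\times\widetilde O(g)$. Together these cost $\widetilde O(g^{2+\omega'+2\eta})$.
- For each row with a flag, scan one flagged block directly. This costs $\widetilde O(g^4)$ in total.

By Lemma 2, a row with an entry above $\mu$ in a drawn block has a flag, and every flagged block contains an entry above $\lambda$ in that row. So the drawn blocks are resolved.

Since $\omega'\ge2$, the total cost is $\widetilde O(g^{2\omega'+4\eta})=\widetilde O(p^{2\omega/3+4\sqrt\theta/3+\epsilon})$. ∎

### A.3. Proof of Proposition 2

The comparison is of the kind used in [26, 27]. We drop the index $i$. Put $F=\operatorname{supp}(b)$, $\Delta=b-\widehat\beta^o$, $g=g(b)$ and $g^o=g(\widehat\beta^o)$. The vector $g$ vanishes on $F$, and $g^o$ vanishes on $\mathcal S$. By (D2),
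$$\phi\|\Delta\|^2\le\|\mathcal X\Delta\|_N^2=(g^o-g)^\top\Delta=\sum_{j\in F\setminus\mathcal S}g_j^ob_j+\sum_{j\in\mathcal S\setminus F}g_j\widehat\beta_j^o.$$
By (D3) and $|b_j|>\lambda/2$, each term of the first sum is at most $\phi\Delta_j^2/2$. The same bound holds for each term of the second sum with $|\widehat\beta_j^o|\ge2\rho/\phi$. The remaining terms add up to at most $\rho\sqrt w\|\Delta\|$. This proves (3.1).

Assume now (D4). By (3.1), every $(\lambda,\rho)$-optimal vector equals $\widehat\beta^o$. Let $b$ minimize the criterion in (b); a minimizer exists because there are finitely many supports. It is a least squares fit on its support, and (D1) gives three facts.

- Comparison with zero shows that $\|b\|_0\le2\lambda^{-2}$.
- Setting a nonzero $b_j$ to zero raises the loss by at most $b_j^2$, so $b_j^2\ge\lambda^2/2$.
- Adding $g_j$ to coordinate $j$ lowers the loss by at least $g_j^2$, so $g_j^2\le\lambda^2/2$.

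Thus $b$ is $(\lambda,\rho)$-optimal. This proves (a) and (b).

For (c), note that $|\widehat\beta_j^o|\ge4\lambda>a\lambda$ on $\mathcal S$, so the penalty is locally constant in these coordinates. Also $p_\lambda(t)\ge\lambda t/2$ for small $t\ge0$. By (D3), a small perturbation $v$ increases (1.1) by at least
$$\tfrac12\|\mathcal Xv\|_N^2+\tfrac\lambda4\|v_{\mathcal S^c}\|_1.$$
By (D2), this is positive for $v\ne0$. ∎

### A.4. Proof of Proposition 3

Each step below fails with probability at most $1/(3q)$ when $C_1$ is large.

**Step 1: Verification of (D1).** Each $x_j$ or $y_i$ is a centered Gaussian vector whose covariance has norm at most $\mathcal M_1$. Its $\|\cdot\|_N$ norm has mean at most $2^{-1/2}$. By Gaussian concentration, the norm exceeds one with probability at most $\exp(-cN/\mathcal M_1)$. A union bound and (3.2) give (D1).

**Step 2: Verification of (D2).** We use a small-ball argument, as in [18]. Let $m=\min\{dp,\lfloor k+2\lambda^{-2}\rfloor\}$ and $n=\lfloor N/d\rfloor\ge N/(2d)$.

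Fix a unit vector $v$, and put $W_s=v^\top\widetilde X_{sd-1}$ for $1\le s\le n$. Given $\mathcal F_{(s-1)d-1}$, this variable is Gaussian with variance at least $\phi_0$. Hence
$$E\{\exp(-4W_s^2/\phi_0)\mid\mathcal F_{(s-1)d-1}\}\le1/3.$$
Markov's inequality gives
$$P\Big(\sum_sW_s^2\le n\phi_0/20\Big)\le e^{n/5}3^{-n}\le e^{-n/2}.$$
Outside this event, $\|\mathcal Xv\|_N^2\ge\phi_0/(40d)=4\phi$.

On each support of size $m$, take a $\sqrt{\phi/m}$-net of the unit sphere. These nets have at most $\exp\{Cm\log(q/\phi)\}$ points in total. The definition of $\lambda_N$ gives
$$\lambda^{-2}\log(q/\phi)\le\phi^2N/C_1^2\le N/(C_1^2d).$$
Together with (3.2), this permits a union bound over all net points.

Under (D1), $\|\mathcal Xw\|_N\le\sqrt m\|w\|$ for every $m$-sparse $w$. Therefore every $m$-sparse unit vector satisfies $\|\mathcal Xv\|_N\ge2\sqrt\phi-\sqrt\phi$, which is (D2).

**Step 3: Verification of (D3).** The innovations have variance at most one and are independent of the past. Thus, for every fixed vector $t$,
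$$E\exp\big(t^\top\mathcal X^\top e_i-\|\mathcal Xt\|^2/2\big)\le1.\tag{A.2}$$
Take $t$ to be a multiple of a coordinate vector and apply a union bound. On (D1), outside an event of probability $1/(6q)$, this gives
$$\max_{i,j}|\langle x_j,e_i\rangle_N|\le C\sqrt{\log q/N}\le\phi\lambda/8.$$

Next put $V=\mathcal X_{\mathcal S_i}^\top\mathcal X_{\mathcal S_i}$ and $R=\mathcal X_{\mathcal S_i}^\top e_i$; there is nothing more to prove if $\mathcal S_i$ is empty. As in [1], integrate (A.2) over $t_{\mathcal S_i}\sim N(0,(N\phi)^{-1}I)$, with the other coordinates zero. With probability at least $1-q^{-4}$,
$$R^\top(V+N\phi I)^{-1}R\le\log\det\{I+V/(N\phi)\}+8\log q.$$
Under (D1) and (D2), we have $V\succeq N\phi I$, and the determinant is at most $(1+1/\phi)^k$.

Let $P_i$ be the projection onto the columns in $\mathcal S_i$. It follows that, for all $i$,
$$\|P_ie_i\|_N^2=\frac{R^\top V^{-1}R}{N}\le\frac{2k\log(1+1/\phi)+16\log q}{N}\le(\phi\lambda/8)^2.$$
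Since $g_{ij}(\widehat\beta_i^o)=\langle x_j,e_i-P_ie_i\rangle_N$, condition (D3) follows. Finally,
$$\|\widehat\beta_i^o-\beta_i\|\le\phi^{-1/2}\|P_ie_i\|_N\le\lambda.\qquad∎$$

## Appendix B: Proof of the main results

### B.1. Proof of Theorem 1

Consider the quantity
$$H_i=\|y_i-\mathcal Xb_i\|_N^2+\lambda^2|F_i|/2,$$
which is initially at most one.

A forward step adds a column whose inner product with the residual exceeds $\lambda$ in modulus. This column is linearly independent of those in $F_i$, and the loss falls by more than $\lambda^2$. A backward step raises the loss by at most $b_{ij}^2\le\lambda^2/4$.

Every step therefore lowers $H_i$ by at least $\lambda^2/4$. Each equation takes at most $4\lambda^{-2}$ steps. Throughout, $|F_i|\le2\lambda^{-2}$ and the residual has norm at most one, so the residuals are valid inputs to the search. Finished equations are replaced by zero vectors.

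There are at most $d(4\lambda^{-2}+1)$ searches, and all refits together cost $\widetilde O(p)$. Proposition 1 gives the running time. Each search uses fresh randomness, so all of them succeed with probability at least $1-1/q$.

On this event, a finished equation has $\|g_i(b_i)\|_\infty<\rho$. The other requirements of $(\lambda,\rho)$-optimality follow from the refitting and the backward steps. ∎

### B.2. Proof of Theorem 2 and Corollary 1

Intersect the events of Proposition 3 and Theorem 1. Under the assumptions, $d$, $\lambda^{-1}$ and $\log p$ are at most $N$, so the hidden factor is $N^{O(1)}$.

We have $\|\widehat\beta_i^o-\beta_i\|\le\lambda\le\rho/\phi$. Hence $|\beta_{ij}|\ge3\rho/\phi$ implies $|\widehat\beta_{ij}^o|\ge2\rho/\phi$. Both parts of Theorem 2 now follow from Proposition 2.

For the corollary, we may take $\phi_0=1/K$ and $\mathcal M_1=K$. Conditions (C1) and (C2) give $\phi_0\|\beta_i\|^2\le1/2$. So any $\rho\le\phi\beta_{\min}/3$ is at most one.

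For (a), take $\rho=\phi/(3K)$, and choose a constant $\lambda\le\rho/2$ so small that $4\sqrt\theta/3\le\epsilon/3$. Apply Theorem 2, with $\epsilon/3$ in place of $\epsilon$, to the first $\lceil C(K,\epsilon)\log p\rceil$ time points. This finds the supports in $O(p^{2\omega/3+\epsilon})$ operations. Refitting on all observations costs $O(Np)$. Note that $2\omega/3<1.582$.

For (b) and (c), take $\lambda=\lambda_N$, which has order $\sqrt{(k+\log p)/N}$. Take $\rho=\lambda\max(2,N^\delta)$ in (b) and $\rho=2\lambda$ in (c). Since $2/\lambda\le N$,
$$1-\theta=\frac{\log(\rho/\lambda)}{\log(2/\lambda)}\ge\frac{\log(\rho/\lambda)}{\log N}.$$
The first bound in $T(p,\theta)$ gives both claims. ∎

### B.3. Proof of Theorem 3

Suppose such an algorithm exists, with $\epsilon\le1$. Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ in $\{0,1\}^D$ be an instance of orthogonal vectors, with $D=\lceil c\log n\rceil$ for any fixed $c$. Set
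$$p=2n,\qquad N=\lfloor n^\alpha\rfloor,\qquad\alpha=\min\{\epsilon/(2B),1/2\}.$$

**Step 1: Creating a gap.** We use a Chebyshev embedding, following [2, 21]. Let $r=\lceil\sqrt D(\log n)^{1/3}\rceil$, let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$Q(t)=T_r\Big(\frac{D+1-2t}{D-1}\Big)\Big/T_r\Big(\frac{D+1}{D-1}\Big).$$
The denominator is at least $\frac12\{(\sqrt D+1)/(\sqrt D-1)\}^r\ge\frac12e^{2r/\sqrt D}$. Hence $Q(0)=1$, and
$$|Q(t)|\le\delta_n:=2\exp\{-2(\log n)^{1/3}\}\qquad(1\le t\le D).$$

For large $n$, Newton's formula gives $Q(t)=\sum_{s\le r}c_s\binom ts$ with $|c_s|\le2^s$. Moreover,
$$\binom{a^\top b}{s}=\sum_{|S|=s}\prod_{l\in S}a_lb_l.$$
Therefore $Q(a_j^\top b_i)=v_j^\top w_i$, where $v_j$ depends only on $a_j$ and $w_i$ only on $b_i$. These vectors have dimension $R\le(D+1)^r=n^{o(1)}$ and squared norms at most $2^rR=n^{o(1)}$. Each is computable in $n^{o(1)}$ operations.

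**Step 2: Isolating one pair.** For each $0\le l,l'\le\lceil\log_2n\rceil+1$, keep each $b_i$ with probability $2^{-l}$ and each $a_j$ with probability $2^{-l'}$, independently. Replace $w_i$ or $v_j$ by zero for every discarded vector.

Suppose an orthogonal pair exists. For a suitable $l$, with constant probability exactly one $b_i$ that has an orthogonal partner is kept. Given this vector, for a suitable $l'$, with constant probability exactly one of its partners is kept. Thus, with constant probability, one of the $O(\log^2n)$ instances has a unique orthogonal pair. Call it $(j_*,i_*)$.

**Step 3: Building the series.** Put $N_1=N-3R-1$ and $\gamma=16\rho$. At times $0,\dots,N_1$, fill all series with independent $N(0,1/2)$ variables. For $1\le s\le R$ and $i,j\le n$, put
$$X_{j,\,N_1+3s-1}=\sqrt{N\gamma}\,v_{js},\qquad X_{n+i,\,N_1+3s}=\sqrt{N\gamma}\,w_{is}.$$
Set all other entries to zero.

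Note that $\gamma=N^{-1/2+o(1)}$. For $C_2$ large, Gaussian concentration and union bounds give the following with probability $1-o(1)$.

- All $\|x_j\|_N^2$ and $\|y_i\|_N^2$ lie in $[1/4,1]$.
- $|\langle x_j,x_l\rangle_N|\le N^{-1/3}$ for $j\ne l$.
- $|\langle x_j,y_{n+i}\rangle_N-\gamma v_j^\top w_i|\le\lambda/32$ for $i,j\le n$.
- Every other $\langle x_j,y_i\rangle_N$ has modulus at most $\lambda/32$, because the added entries contribute nothing to it.

Condition (D2) holds with $\phi=1/4$ by the Gaussian rows alone. Indeed, on any $m\le1+2\lambda^{-2}$ columns, their smallest singular value is at least
$$(\sqrt{N_1}-\sqrt m-\sqrt N/10)/\sqrt2,$$
except with probability $e^{-N/200}$. The number of such column sets is at most $\exp\{O(\log p)+2N/C_2^2\}$.

Take $\mathcal S_{n+i_*}=\{j_*\}$ and all other sets empty. The only nonzero oracle coefficient lies in $[\gamma/2,8\gamma]$. Since $\gamma/2=2\rho/\phi$, condition (D4) holds. Every entry of every $g_i(\widehat\beta_i^o)$ has modulus at most
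$$\lambda/32+\gamma\delta_n+8\gamma N^{-1/3}=\lambda/32+o(\lambda)\le\phi\lambda/4.$$
So (D3) holds as well.

**Step 4: The contradiction.** Run the assumed algorithm on each instance, stopping it at its time bound. Check directly whether it has returned an orthogonal pair. This never accepts a negative instance, and it accepts a positive one with constant probability. Constantly many repetitions raise that probability to $2/3$.

The total cost is $n^{2-\epsilon/2+o(1)}$ for every fixed $c$. This contradicts the conjecture. ∎
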